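\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\sym}{\mathbf{sym}}
\newcommand{\emb}{\mathbf{emb}}
\newcommand{\rk}{\mathrm{rank}_{\otimes}}
\newcommand{\srk}{\mathrm{rank}_{S}}
\newcommand{\brk}{\underline{\mathrm{rank}}_{\otimes}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\eps}{\varepsilon}
\mathcode`:="003A

\title{How Little a Symmetric Embedding Can Raise Tensor Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Passing from a matrix to its symmetric embedding doubles the rank. Ragnarsson and Van Loan extended the embedding to order-$d$ tensors, conjectured that it multiplies the outer product rank by $d!$, and stated that the factor is at least $d$. We show that over the real and the complex numbers, for every $d\ge 3$ and $\eps>0$, there are (very large) tensors for which the factor is at most $d^{1/(d-1)}+\eps$. The infimum of the factor is therefore below the matrix value 2 in every order $d\ge3$, and it tends to 1 as $d$ grows. We also identify $d^{1/(d-1)}$ as an exact growth rate. Up to constants that depend only on $d$, applying the embedding $j$ times multiplies the rank of a generic $h\times n\times\cdots\times n$ tensor by $d^{j/(d-1)}$, provided that $h$ is large in terms of $j$ and $n$ is large in terms of both. Finally, explicit zero-one tensors show that for border rank the infimum of the factor is exactly 1 in every order $d\ge3$.
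\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{SYMMETRIC EMBEDDINGS AND TENSOR RANK}{SYMMETRIC EMBEDDINGS AND TENSOR RANK}

\section{Introduction}

Every matrix $A$ satisfies
\begin{equation}\label{matrix}
\mathrm{rank}\left[\begin{array}{cc}0&A\\A^T&0\end{array}\right]\;=\;2\,\mathrm{rank}(A),
\end{equation}
so a question about the rank of a general matrix can always be turned into one about a symmetric matrix. Ragnarsson and Van Loan \cite{rvl} found the corresponding embedding for an order-$d$ tensor $\A$. Their symmetric tensor $\sym(\A)$ holds the $d!$ transposes of $\A$ in separate blocks. They worked out its effect on singular values and on multilinear rank, but left the analog of \eqref{matrix} for the outer product rank open. In \cite[\S6.2]{rvl} they conjectured that the ratio $\rk(\sym(\A))/\rk(\A)$ is always $d!$, and they stated, without giving the argument, that it is never less than $d$.

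The largest value of this ratio is now known. A classical polarization identity bounds it by $2^{d-1}$, which already rules out $d!$ for $d\ge3$. Han, Ju, Kim, Kim, and Sim \cite{han} proved that the permanent tensor, which is the embedding of a scalar, has rank exactly $2^{d-1}$. Our subject is the other extreme,
\begin{equation}\label{gamma}
\gamma_d\;=\;\inf_{\A\neq0}\ \frac{\rk(\sym(\A))}{\rk(\A)},
\end{equation}
where $\A$ ranges over order-$d$ tensors of all sizes. The expectation that $\gamma_d$ is large comes from the idea that separate copies of a tensor must be paid for separately. This idea is known to fail for direct sums, by work of Shitov \cite{shitov} for rank and of Sch\"onhage \cite{schonhage} and Christandl et al.\ \cite{cgmz} for border rank. However, we know of no published example in which the ratio in \eqref{gamma} is below $d$. We prove that
\begin{equation}\label{mainineq}
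1\;\le\;\gamma_d\;\le\;d^{1/(d-1)}
\end{equation}
over both $\mathbb{R}$ and $\mathbb{C}$. At $d=2$ the upper bound is the factor in \eqref{matrix}. It is about $1.73$ for $d=3$ and $1.29$ for $d=10$, and it shows that $\gamma_d\to1$ as $d\to\infty$.

We express repeated embedding through Kronecker products in \S2. A device for computing many short sums of products together is described in \S3. In \S4 it is combined with a commutation relation to bound the rank of a Kronecker product in which one factor is fixed and the other is large. Inequality \eqref{mainineq} follows in \S5, where we also show that no other symmetric arrangement of scaled transposes obeys a formula like \eqref{matrix}. In \S6 we prove a matching lower bound for generic tensors of a suitable unbalanced shape. For these tensors, $d^{1/(d-1)}$ is the exact rate at which rank grows under a bounded number of repeated embeddings. The tensors of \S5 are not explicit, so in \S7 we give explicit ones for which the ratio is at most $3+o(1)$ in every order, and others for which the border rank ratio tends to 1. What remains open is summarized in \S8.

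The argument for \eqref{mainineq} is easiest to see when $d=3$, and we sketch that case first. Let $\A$ be $n\times n\times n$, let $\T$ be $m\times m\times m$, and consider the block tensor whose $(i,j,k)$ block is $\T(i,j,k)\A$. Its trilinear form is
\begin{equation}\label{preview}
\sum_{\beta,\gamma=1}^{n}\ \sum_{i,j,k=1}^{m}\A(:,\beta,\gamma)^T\,\bigl[\T(i,j,k)I_n\bigr]\,x_i\;y_j(\beta)\,z_k(\gamma),
\end{equation}
where $x_i$, $y_j$, and $z_k$ are $n$-vectors of variables. We look for a splitting
\begin{equation}\label{preview2}
\T(i,j,k)\,I_n\;=\;E(j)D(i,k)\;+\;E'(k)D'(i,j)
\end{equation}
in which both matrix products have a small inner dimension $\nu$. The value $\nu=mn$ is trivial. The commutation relation between differentiation and multiplication by a variable gives $\nu\approx\sqrt m\,n$ for any $\T$, once $n$ is large.

Now insert the first term of \eqref{preview2} into \eqref{preview}. The entries of $\A$ and of $E(j)$ are absorbed into linear forms in $y$. What is left is a family of $\nu n$ bilinear forms in $x$ and $z$, each a sum of $m^2$ products. These forms are the entries of a matrix product with a fixed inner dimension, so they cost only about one multiplication each. The second term is similar. Thus \eqref{preview} has rank at most about $2\sqrt m\,n^2$, whereas a generic $\A$ has rank at least $n^2/3$. Embedding a symmetric tensor $J$ times corresponds to $m=3^J$. So $J$ embeddings raise the rank by $O(3^{J/2})$ in all, and one of them must raise it by little more than $\sqrt3$.

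\section{The Embedding as a Kronecker Product}

Throughout, $d\ge3$ is fixed, all tensors have order $d$, and ranks are taken over a field $\F$ that is either $\mathbb{R}$ or $\mathbb{C}$. As in \cite{rvl}, boldface letters denote index vectors and $1:n$ denotes the range $1,\ldots,n$. We write $\bi_{-v}$ for $\bi$ with its $v$-th component removed.

\subsection{Forms and Ranks}

We identify $\A\in\F^{n_1\times\cdots\times n_d}$ with the multilinear form
\[
f_{\A}\;=\;\sum_{\bi=\mathbf 1}^{\mathbf n}\A(\bi)\,x_1(i_1)\cdots x_d(i_d),
\]
which has one group of variables for each mode. Given several groups of variables, a \emph{product} means a product of linear forms, one from each group. The outer product rank $\rk(\A)$ is the least number of products that sum to $f_{\A}$. It does not increase when we pass to a subtensor or make a linear substitution within each group. The \emph{border rank} $\brk(\A)$ is the least $r$ such that $\A$ is a limit of tensors of rank at most $r$.

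A property holds for a \emph{generic} tensor of a given size if it holds off the zero set of some nonzero polynomial. A sum of $r$ products depends on $r(n_1+\cdots+n_d)$ parameters, and so
\begin{equation}\label{count}
\rk(\A)\;\ge\;n^{d-1}/d\qquad\mbox{for generic }\A\in\F^{n\times\cdots\times n}.
\end{equation}

\subsection{The Embedding}

If $\bp$ is a permutation of $1:d$, then the transpose $\A^{<\bp>}$ is given by $\A^{<\bp>}(\bi(\bp))=\A(\bi)$. A tensor is symmetric if it equals all of its transposes. The embedding $\sym(\A)$ is the $d\times\cdots\times d$ block tensor whose block $\bp$ has size $n_{p_1}\times\cdots\times n_{p_d}$, equals $\A^{<\bp>}$ when $\bp$ is a permutation, and vanishes otherwise. It is symmetric, and its associated degree-$d$ polynomial is $d!\,f_{\A}$ \cite[Lemmas 2.2 and 3.3]{rvl}.

The \emph{symmetric rank} $\srk$ of a symmetric tensor is the least $r$ such that its polynomial is a linear combination of $r$ $d$-th powers of linear forms. The polarization identity
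\begin{equation}\label{polar}
\ell_1\cdots\ell_d\;=\;\frac1{2^{d-1}d!}\sum_{\eta_2,\ldots,\eta_d=\pm1}\eta_2\cdots\eta_d\,(\ell_1+\eta_2\ell_2+\cdots+\eta_d\ell_d)^d
\end{equation}
and the fact that $\A$ is a block of $\sym(\A)$ give
\begin{equation}\label{sandwich}
\rk(\A)\;\le\;\rk(\sym(\A))\;\le\;\srk(\sym(\A))\;\le\;2^{d-1}\,\rk(\A).
\end{equation}

\subsection{Repeated Embedding}

The Kronecker product $\T\boxtimes\A$ is the block tensor whose block $\bi$ is $\T(\bi)\A$. This product is associative and preserves symmetry, and the rank of the mode-1 unfolding $\T_{(1)}$ is multiplicative under it. We write $\T^{\boxtimes j}$ for the $j$-th power, with $\T^{\boxtimes0}=1$. The \emph{permanent tensor} $\Pm\in\F^{d\times\cdots\times d}$ has $\Pm(\bi)=1$ if $\bi$ is a permutation of $1:d$ and $\Pm(\bi)=0$ otherwise. It is symmetric and $\mathrm{rank}(\Pm_{(1)})=d$.

\medskip
\begin{lemma}\label{kron}
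If $\B$ is symmetric, then $\sym(\B)=\Pm\boxtimes\B$. Hence, for any $\A$ and $j\ge0$, the $(j+1)$-fold embedding is
\begin{equation}\label{iter}
\sym^{j+1}(\A)\;=\;\Pm^{\boxtimes j}\boxtimes\sym(\A).
\end{equation}
Moreover, if $\T$ is symmetric, then for any $\A$,
\begin{equation}\label{sandwich2}
\rk(\T\boxtimes\A)\;\le\;\rk(\T\boxtimes\sym(\A))\;\le\;2^{d-1}\,\rk(\T\boxtimes\A).
\end{equation}
\end{lemma}
\begin{proof}
All transposes of $\B$ equal $\B$, which gives the first claim. Equation \eqref{iter} follows by induction. If $\T$ is symmetric, then $\T\boxtimes\A^{<\bp>}=(\T\boxtimes\A)^{<\bp>}$ for every permutation $\bp$. So $\T\boxtimes\sym(\A)$ and $\sym(\T\boxtimes\A)$ differ only by a reordering of indices, the same in every mode. Now apply \eqref{sandwich} to $\T\boxtimes\A$.
\end{proof}

\section{Pooling Short Sums of Products}

Brockett and Dobkin \cite{bd} showed that an $n\times q$ matrix can be multiplied by a $q\times n$ matrix with $n^2+o(n^2)$ multiplications when $q$ is fixed. See also \cite{coppersmith}. We need the same fact with $k$ factors in place of two. The proof below borrows its zero-sum corrections from Sch\"onhage's construction \cite{schonhage}.

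\medskip
\begin{lemma}\label{pool}
Given $k\ge2$, $q\ge1$, and $\eps>0$, there is an $n_0$ with the following property. If $n_1,\ldots,n_k\ge n_0$, then the forms
\[
M(\ba)\;=\;\sum_{t=1}^q y_1(\alpha_1,t)\cdots y_k(\alpha_k,t),\qquad \mathbf 1\le\ba\le\mathbf n,
\]
in the variable groups $y_1,\ldots,y_k$ all lie in the span of a common set of at most $(1+\eps)n_1\cdots n_k$ products.
\end{lemma}

\medskip
\begin{proof}
Put $a=q+1$. We first treat $N$ separate instances of the problem together, each with all sizes equal to $a^{N-1}$. Instance $l$ has variables $y_{w,l}(\beta,t)$, where $\beta$ is a string of $N-1$ digits from $0:q$, and its forms are
\[
M_l(\beta_1,\ldots,\beta_k)\;=\;\sum_{t=1}^q\ \prod_{w=1}^k y_{w,l}(\beta_w,t).
\]
Set $y_{w,l}(\beta,0)=0$, read $w$ modulo $k$, and let $\delta$ be the Kronecker delta. Let $\sigma=(\sigma_1,\ldots,\sigma_k)$ be a tuple of $N$-digit strings, and let $\sigma_w^{(l)}$ be $\sigma_w$ with digit $l$ deleted. Define a linear form in group $w$ by
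\[
U_w(\sigma)\;=\;\sum_{l=1}^N y_{w,l}\bigl(\sigma_w^{(l)},\sigma_{w+1}(l)\bigr)\,
\Bigl[\delta\bigl(\sigma_w(l),\sigma_{w+1}(l)\bigr)-\delta\bigl(\sigma_w(l),0\bigr)\Bigr].
\]

Fix $l$ and the strings $\beta_w=\sigma_w^{(l)}$, and let the remaining digits $s_w=\sigma_w(l)$ vary. Then $U_w=u_w+v_w$, where
\[
u_w\;=\;y_{w,l}(\beta_w,s_{w+1})\,\bigl[\delta(s_w,s_{w+1})-\delta(s_w,0)\bigr]
\]
is the $l$-th summand. The sum $v_w$ of the other summands depends on $s_w$ but on none of the other varying digits. Expand
\[
\sum_{s_1,\ldots,s_k=0}^{q}\ \prod_{w=1}^kU_w\;=\;\sum_{W\subseteq\{1,\ldots,k\}}\ \ \sum_{s_1,\ldots,s_k=0}^{q}\ \prod_{w\in W}u_w\prod_{w\notin W}v_w .
\]
If $W$ is neither empty nor full, then there is a $w\in W$ with $w-1\notin W$. The digit $s_w$ then occurs only in $u_w$, and $\sum_{s_w}u_w=0$, so this $W$ contributes nothing. If $W$ is full, then a nonzero term has all $s_w\ne0$ and hence all $s_w$ equal, so the contribution is $M_l(\beta_1,\ldots,\beta_k)$. The empty set contributes a single product. Therefore
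\[
M_l(\beta_1,\ldots,\beta_k)\;=\;\sum_{s_1,\ldots,s_k}\ \prod_{w=1}^kU_w\;-\;\prod_{w=1}^k\Bigl(\sum_{s_w}v_w\Bigr).
\]
There are $a^{kN}$ products $\prod_wU_w(\sigma)$, and there is one correction for each choice of $(l,\beta_1,\ldots,\beta_k)$. So $a^{kN}+Na^{k(N-1)}$ products suffice for all $N$ instances.

Now take $N=L^k$ and $b=La^{N-1}$. The cube $(1:b)^k$ splits into $N$ subcubes of side $a^{N-1}$. Substituting the variables of the $l$-th subcube into instance $l$, we find that the forms of the whole cube lie in the span of $b^k(1+(a/L)^k)$ products. A general box is covered by $\prod_w\lceil n_w/b\rceil$ such cubes, with surplus variables set to zero. The lemma follows on choosing first $L$ and then $n_0$ large.
\end{proof}

\section{The Rank of a Kronecker Product}

We now construct the order-$d$ version of the splitting \eqref{preview2} and use it to bound $\rk(\T\boxtimes\A)$.

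\subsection{An Unbalanced Commutation Relation}

The relation we need has two terms. The inner dimension of the second can be shrunk by any factor $K$ if that of the first is enlarged by about the same factor.

\medskip
\begin{lemma}\label{ccr}
Given an integer $q\ge1$ and reals $K\ge1$ and $\eps>0$, there are positive integers $g$, $g_+\le(1+\eps)Kg$, and $g_-\le g/K$, and matrices
\[
L_i\in\F^{g\times g_+},\quad R_i\in\F^{g_+\times g},\quad L'_i\in\F^{g\times g_-},\quad R'_i\in\F^{g_-\times g},\qquad i=1:q,
\]
such that
\begin{equation}\label{ccreq}
L_iR_j+L'_jR'_i\;=\;\delta(i,j)\,I_g,\qquad i,j=1:q.
\end{equation}
\end{lemma}
\begin{proof}
For $e\ge1$ put $b=q+\lceil(K-1)e\rceil$. Let $g_-$, $g$, and $g_+$ be the dimensions of the spaces of homogeneous polynomials in $z_1,\ldots,z_b$ of degrees $e-1$, $e$, and $e+1$. Between the appropriate spaces, let $L_i$ and $R'_i$ represent $\partial/\partial z_i$, let $R_j$ represent multiplication by $z_j$, and let $L'_j$ represent multiplication by $-z_j$. Then \eqref{ccreq} is the product rule. Finally,
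\[
\frac{g_-}{g}=\frac{e}{b+e-1}\le\frac1K,\qquad \frac{g_+}{g}=\frac{b+e}{e+1}\to K\quad\mbox{as }e\to\infty,
\]
so any sufficiently large $e$ will do.
\end{proof}

\subsection{Splitting a Tensor}

We use \eqref{ccreq} once in each of the modes $2:d-1$. Each use produces a term that is $K$ times too wide, and it narrows the remainder by a factor of $K$. The last remainder must be widened by the size $m$ of mode 1. The widths balance when $K=m/K^{d-2}$, which is the source of the exponent $1/(d-1)$.

\medskip
\begin{lemma}\label{split}
Suppose $\T\in\F^{m\times m_2\times\cdots\times m_d}$, $K=m^{1/(d-1)}$, and $\eps>0$. Then there are positive integers $G$ and $\nu_2,\ldots,\nu_d\le(1+\eps)KG$, and matrices $E_v(i_v)\in\F^{G\times\nu_v}$ and $D_v(\bi_{-v})\in\F^{\nu_v\times G}$, such that for every index $\bi$ of $\T$,
\begin{equation}\label{spliteq}
\T(\bi)\,I_G\;=\;\sum_{v=2}^dE_v(i_v)\,D_v(\bi_{-v}).
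\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma \ref{ccr} with $q=\max(m_2,\ldots,m_{d-1})$ and set $G=g^{d-2}$. For $w=2:d-1$ and $1\le j_w\le m_w$ put $X_w=L_{i_w}R_{j_w}$ and $Y_w=L'_{j_w}R'_{i_w}$. With $\otimes$ denoting the Kronecker product of matrices, telescoping gives
\[
\bigotimes_{w=2}^{d-1}(X_w+Y_w)\;=\;\sum_{v=2}^{d-1}\Bigl(\bigotimes_{w=2}^{v-1}Y_w\Bigr)\otimes X_v\otimes\Bigl(\bigotimes_{w=v+1}^{d-1}(X_w+Y_w)\Bigr)\;+\;\bigotimes_{w=2}^{d-1}Y_w .
\]
Multiply by $\T(i_1,j_2,\ldots,j_{d-1},i_d)$ and sum over $j_2,\ldots,j_{d-1}$. By \eqref{ccreq} the left side becomes $\T(\bi)I_G$.

In the $v$-th term on the right, the index $i_v$ occurs only in $L_{i_v}$. That term therefore has the left factor
\[
E_v(i_v)\;=\;I_{g^{v-2}}\otimes L_{i_v}\otimes I_{g^{d-1-v}},
\]
and the remaining factor $D_v$ does not depend on $i_v$. Here $\nu_v=Gg_+/g\le(1+\eps)KG$.

The last term becomes $C(i_1,i_d)\,(R'_{i_2}\otimes\cdots\otimes R'_{i_{d-1}})$, where
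\[
C(i_1,i_d)\;=\;\sum_{j_2,\ldots,j_{d-1}}\T(i_1,j_2,\ldots,j_{d-1},i_d)\;L'_{j_2}\otimes\cdots\otimes L'_{j_{d-1}}.
\]
It equals $E_d(i_d)D_d(\bi_{-d})$ with
\begin{eqnarray*}
E_d(i_d)&=&\bigl[\;C(1,i_d)\;|\;\cdots\;|\;C(m,i_d)\;\bigr],\\
D_d(\bi_{-d})&=&I_m(:,i_1)\otimes R'_{i_2}\otimes\cdots\otimes R'_{i_{d-1}}.
\end{eqnarray*}
The inner dimension is $\nu_d=mg_-^{d-2}\le mG/K^{d-2}=KG$.
\end{proof}

\subsection{The Upper Bound}

In the next bound the rank of $\T$ does not appear. Only the rank of one of its unfoldings does, and under a $(d-1)$-st root.

\medskip
\begin{theorem}\label{upper}
Suppose $\T\neq0$ and $m=\mathrm{rank}(\T_{(1)})$. There is an $n_0(\T)$ such that if $h,n\ge n_0(\T)$, then every $\A\in\F^{h\times n\times\cdots\times n}$ satisfies
\[
\rk(\T\boxtimes\A)\;\le\;d\;m^{1/(d-1)}\;h\,n^{d-2}.
\]
\end{theorem}
\begin{proof}
After a change of basis in mode 1 and the removal of zero slices, we may assume that the first dimension of $\T$ is $m$. Choose $\eps>0$ with $(d-1)(1+\eps)^3\le d$ and apply Lemma \ref{split}. Put $c=\lceil h/G\rceil$ and pad $\A$ with zeros so that its first dimension is $cG$. Replace $E_v$ and $D_v$ by $I_c\otimes E_v$ and $I_c\otimes D_v$. Then \eqref{spliteq} holds with $I_{cG}$ on the left and with inner dimensions $c\nu_v$.

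Arrange the mode-1 variables of $\T\boxtimes\A$ in column vectors $x_1(i_1)$ of length $cG$. For $w\ge2$ call the variables $x_w(i_w,\alpha_w)$, where $1\le\alpha_w\le n$. With $\ba=[\alpha_2,\ldots,\alpha_d]$ we have
\[
f_{\T\boxtimes\A}\;=\;\sum_{\ba}\sum_{\bi}\A(:,\ba)^T\,\bigl[\T(\bi)I_{cG}\bigr]\,x_1(i_1)\,\prod_{w=2}^dx_w(i_w,\alpha_w).
\]
Inserting \eqref{spliteq} gives $f_{\T\boxtimes\A}=f_2+\cdots+f_d$. If $\ba'$ denotes $\ba$ with $\alpha_v$ omitted, then
\[
f_v\;=\;\sum_{\mu=1}^{c\nu_v}\ \sum_{\ba'}\ell(\mu,\ba')\,M(\mu,\ba'),
\]
where
\begin{eqnarray*}
\ell(\mu,\ba')&=&\sum_{i_v,\alpha_v}\bigl[\A(:,\ba)^TE_v(i_v)\bigr]_\mu\;x_v(i_v,\alpha_v),\\
M(\mu,\ba')&=&\sum_{\bi_{-v}}\bigl[D_v(\bi_{-v})\,x_1(i_1)\bigr]_\mu\prod_{w\ne1,v}x_w(i_w,\alpha_w).
\end{eqnarray*}

Each $\ell(\mu,\ba')$ is a linear form in mode $v$. The forms $M(\mu,\ba')$ arise from those of Lemma \ref{pool} by a linear substitution in each group. There are $k=d-1$ groups, the sizes are $c\nu_v,n,\ldots,n$, and the summation index is $t=\bi_{-v}$, whose range depends only on $\T$. So for large $h$ and $n$ these forms lie in the span of at most $(1+\eps)c\nu_vn^{d-2}$ products in the modes other than $v$. Collecting the linear forms that multiply each product, we write $f_v$ as a sum of that many products in all $d$ modes.

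For large $h$ we also have $cG\le(1+\eps)h$. Summing over $v$ yields
\[
\rk(\T\boxtimes\A)\;\le\;(d-1)(1+\eps)^2K\,cG\,n^{d-2}\;\le\;d\,K\,h\,n^{d-2},
\]
as required.
\end{proof}

\section{Tensors That Are Cheap to Embed}

For generic $\A$ the bound in Theorem \ref{upper} is within a constant of $m^{1/(d-1)}\rk(\A)$. The constant does not depend on $\T$, so it can be spread over many Kronecker factors. This gives the main result.

\medskip
\begin{theorem}\label{main}
Suppose $d\ge3$, $\T\ne0$ is symmetric, and $m=\mathrm{rank}(\T_{(1)})$. For every $\eps>0$ there is a symmetric $\B\ne0$ with
\[
\rk(\T\boxtimes\B)\;\le\;\bigl(m^{1/(d-1)}+\eps\bigr)\,\rk(\B).
\]
In particular, for every $\eps>0$ there is a symmetric $\B\neq0$ with
\begin{equation}\label{mainsym}
\rk(\sym(\B))\;\le\;\bigl(d^{1/(d-1)}+\eps\bigr)\,\rk(\B).
\end{equation}
\end{theorem}
\begin{proof}
Fix $J\ge1$ and $n\ge n_0(\T^{\boxtimes J})$. By \eqref{count} there is an $\A\in\F^{n\times\cdots\times n}$ of rank at least $n^{d-1}/d$. The tensors $\B_j=\T^{\boxtimes j}\boxtimes\sym(\A)$ are symmetric and nonzero, and $\B_{j+1}=\T\boxtimes\B_j$. By \eqref{sandwich2} and Theorem \ref{upper},
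\[
\rk(\B_0)\;\ge\;n^{d-1}/d,\qquad \rk(\B_J)\;\le\;2^{d-1}d\;m^{J/(d-1)}\,n^{d-1}.
\]
The $J$ ratios $\rk(\B_{j+1})/\rk(\B_j)$, $j=0:J-1$, thus have a product of at most $2^{d-1}d^2m^{J/(d-1)}$. One of them is at most
\[
\bigl(2^{d-1}d^2\bigr)^{1/J}\,m^{1/(d-1)},
\]
and the first claim follows by taking $J$ large. For \eqref{mainsym}, set $\T=\Pm$ and use Lemma \ref{kron}.
\end{proof}

\medskip
Together with \eqref{sandwich}, this proves \eqref{mainineq}. The two estimates in the proof also hold for $\srk$, so the theorem remains true with symmetric rank on both sides.

One might hope to recover a formula like \eqref{matrix} by arranging the transposes of $\A$ in some other way. To describe such arrangements, let $\tau$ map $1:b$ to $1:d$. Let $\T\in\F^{b\times\cdots\times b}$ be nonzero and symmetric, with $\T(\bi)=0$ unless $\tau(\bi)=[\tau(i_1),\ldots,\tau(i_d)]$ is a permutation. Define $\emb(\A)$ to be the block tensor whose block $\bi$ is $\T(\bi)\A^{<\tau(\bi)>}$ when $\tau(\bi)$ is a permutation and is zero otherwise. This tensor is symmetric, and it equals $\sym(\A)$ when $\tau$ is the identity and $\T=\Pm$.

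\medskip
\begin{corollary}\label{norepair}
If $d\ge3$, then for no such $\tau$ and $\T$ is there a constant $c$ with $\rk(\emb(\A))=c\cdot\rk(\A)$ for tensors $\A$ of all sizes.
\end{corollary}

\medskip
\begin{proof}
Let $m=\mathrm{rank}(\T_{(1)})$. A symmetric tensor with $m=1$ is a nonzero multiple of some $u\circ\cdots\circ u$ and so has a nonzero diagonal entry. The diagonal of $\T$ vanishes, and hence $m\ge2$. Taking $\A$ to be the scalar 1 gives $c=\rk(\T)\ge m$. On the other hand, $\emb(\B)=\T\boxtimes\B$ for symmetric $\B$, so Theorem \ref{main} gives $c\le m^{1/(d-1)}<m$.
\end{proof}

\section{The Exact Growth Rate}

We next show that Theorem \ref{upper} is sharp, up to a factor depending only on $d$, when $\T=\Pm^{\boxtimes j}$, $\A$ is generic, and $n$ is much larger than $h$. The first step is a tangent space argument of Terracini type. The second is a count of leading monomials in an ideal, as in the method of shifted partial derivatives \cite{gkks,kayal}.

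Fix $j\ge0$ and $h\ge1$, and write $k=d-1$, $\T=\Pm^{\boxtimes j}$, and $m=d^j$. The variables are $x_v(i,\alpha_v)$, where $i$ is a string of $j$ symbols from $1:d$, $\alpha_1$ lies in $1:h$, and $\alpha_2,\ldots,\alpha_d$ lie in $1:n$. For $\A\in\F^{h\times n\times\cdots\times n}$ and $\ba=[\alpha_1,\ldots,\alpha_d]$ we have
\[
f_{\T\boxtimes\A}=\sum_{\ba}\A(\ba)\,F_{\ba},\qquad
F_{\ba}=\sum_{\bi}\T(\bi)\,x_1(i_1,\alpha_1)\cdots x_d(i_d,\alpha_d).
\]
Polynomials in this section have complex coefficients, and $o(1)$ refers to $n\to\infty$ with $d$, $j$, and $h$ fixed.

\subsection{A First-Order Condition}

Differentiating a family of short decompositions places all the $F_{\ba}$ in an ideal with few generators.

\medskip
\begin{lemma}\label{terracini}
Suppose the complex tensors $\A$ for which $\T\boxtimes\A$ has complex rank at most $r$ are Zariski dense. Then all the $F_{\ba}$ lie in an ideal with $rd$ generators, of which, for each $v=1:d$, $r$ are products in the modes other than $v$.
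\end{lemma}

\medskip
\begin{proof}
Consider the affine variety of tuples $(\A,(\ell_{t,v}))$, with $\ell_{t,v}$ a linear form in mode $v$, that satisfy
\[
\sum_{\ba}\A(\ba)F_{\ba}\;=\;\sum_{t=1}^r\ell_{t,1}\cdots\ell_{t,d}.
\]
By hypothesis, one of its irreducible components projects dominantly to the space of all $\A$. By generic smoothness \cite[Lemma III.10.5]{hartshorne}, the differential of this projection is onto at some point of that component. For each $\ba$, choose a tangent vector at this point whose $\A$-part has a 1 in position $\ba$ and zeros elsewhere. Differentiating the equation along it gives
\[
F_{\ba}\;=\;\sum_{t=1}^r\sum_{v=1}^d\dot\ell_{t,v}\prod_{w\ne v}\ell_{t,w}.
\]
The products $\prod_{w\ne v}\ell_{t,w}$ do not depend on $\ba$ and are the required generators.
\end{proof}

\subsection{Counting Leading Monomials}

A \emph{ranking} is a bijection from the symbols $1:d$ to the scores $0:d-1$. Given rankings $\lambda=(\lambda_2,\ldots,\lambda_d)$, let the modes $2,\ldots,d$ in turn pick their highest-scoring symbol among those not yet taken, and give the leftover symbol to mode 1. (This is the rule known as serial dictatorship.) The outcome is a permutation $\pi(\lambda)$ of $1:d$.

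\medskip
\begin{lemma}\label{pick}
Let $S\subseteq\{2,\ldots,d\}$ and $u=k-|S|$. Choose $\lambda$ uniformly at random, and obtain $\lambda'$ by independently resampling the $u$ rankings outside $S$. Then $\pi(\lambda)$ and $\pi(\lambda')$ agree on $\{1\}\cup S$ with probability at most $d^{-u/k}$.
\end{lemma}

\medskip
\begin{proof}
Condition on $\lambda$, and let $B$ be the set of symbols that the $u$ resampled modes pick under $\lambda$. Agreement on $\{1\}\cup S$ forces each of these modes to pick from $B$ under $\lambda'$ as well. Follow the picking under $\lambda'$, and consider a resampled mode at the moment when $t$ resampled modes, itself included, have yet to pick. If the earlier resampled modes picked from $B$, then at most $t$ symbols of $B$ remain. At least $t+1$ symbols remain in all, and the pick is uniform among them. So the probability of agreement is at most
\[
\prod_{t=1}^u\frac t{t+1}\;=\;\frac1{u+1}.
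\]
By concavity, $\log(1+u)\ge(u/k)\log(1+k)$ for $0\le u\le k$, which gives the claim.
\end{proof}

\medskip
Set $s=\lceil m^{1/k}\rceil$ and $a=ms$. Let $V$ be the space of polynomials that are homogeneous of degree 1 in mode 1 and of degree $a$ in each other mode. With $N_e=\binom{nm+e-1}{e}$ we have $\dim V=hmN_a^k$.

\medskip
\begin{lemma}\label{leading}
The ideal generated by the $F_{\ba}$ meets $V$ in a subspace of dimension at least $(2^{-k}-o(1))\dim V$.
\end{lemma}

\medskip
\begin{proof}
A \emph{label} is a $j$-tuple of rankings. Assign a label to each $\alpha$ in $1:n$, using all $(d!)^j$ labels as evenly as possible. Give the mode-1 variables weight zero. If $v\ge2$ and $\alpha$ has label $(\lambda^1,\ldots,\lambda^j)$, give $x_v(i,\alpha)$ that label and the weight
\[
d^{\,d-v}\sum_{l=1}^j\lambda^l(i(l)).
\]
Order monomials by total weight, breaking ties lexicographically.

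A monomial of $F_{\ba}$ corresponds to a choice of a permutation $[i_1(l),\ldots,i_d(l)]$ for each coordinate $l=1:j$. Coordinate $l$ contributes to the weight the base-$d$ number whose digits are the scores of $i_2(l),\ldots,i_d(l)$. The picking rule is the unique way to maximize this number. Hence the leading monomial of $F_{\ba}$ is the one with $\bi=\Pi(\Lambda)$, where $\Lambda$ lists the labels of $\alpha_2,\ldots,\alpha_d$ and $\Pi$ applies $\pi$ in each coordinate.

Draw one variable from mode 1 and a list of $a$ variables from each other mode, all independently and uniformly. Their product is a monomial in $V$. A \emph{selection} is a choice of one position in each of the $k$ lists. Call it \emph{good} if the string of the mode-1 variable and the strings of the selected variables together equal $\Pi(\Lambda)$, where $\Lambda$ lists the labels of the selected variables. Let $Z$ be the number of good selections. If $Z>0$, then our monomial is divisible by the leading monomial of some $F_{\ba}$, and so it is the leading monomial of an element of the ideal that lies in $V$.

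The strings of the drawn variables are uniform and independent of their labels. The distribution of a label tends to the uniform one as $n\to\infty$. So at the cost of an $o(1)$ error in $\Pr[Z>0]$, we may compute with uniform labels. Then
\[
\mathbb E[Z]\;=\;a^km^{-d}\;=\;s^k/m.
\]
Consider an ordered pair of selections that coincide exactly in the modes of $S\subseteq\{2,\ldots,d\}$, and put $u=k-|S|$. There are at most $a^{k+u}$ such pairs. For both selections to be good, their two values of $\Pi$ must agree on $\{1\}\cup S$. The $j$ coordinates are independent, so by Lemma \ref{pick} this has probability at most $m^{-u/k}$. In addition, $d+u$ independent strings must take prescribed values. Therefore
\[
\mathbb E[Z^2]\;\le\;\sum_Sa^{k+u}\,m^{-u/k}\,m^{-(d+u)}
\;=\;\mathbb E[Z]^2\sum_S\Bigl(\frac{m^{1/k}}s\Bigr)^{k-u}\;\le\;2^k\,\mathbb E[Z]^2 .
\]
By the Cauchy--Schwarz inequality, $\Pr[Z>0]\ge2^{-k}$ for uniform labels.

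The draw has $hm(nm)^{ak}$ equally likely outcomes, and each monomial comes from at most $(a!)^k$ of them. We thus obtain at least
\[
(2^{-k}-o(1))\;hm\,\bigl((nm)^a/a!\bigr)^k\;=\;(2^{-k}-o(1))\dim V
\]
distinct leading monomials. Polynomials with distinct leading monomials are linearly independent.
\end{proof}

\subsection{Matching Bounds}

Comparing the two ideals gives the lower bound.

\medskip
\begin{theorem}\label{lower}
Fix $j\ge0$ and $h\ge1$. If $n$ is sufficiently large, then a generic $\A\in\F^{h\times n\times\cdots\times n}$ satisfies
\[
\rk(\Pm^{\boxtimes j}\boxtimes\A)\;\ge\;\frac{d^{\,j/(d-1)}\,h\,n^{d-2}}{(d-1)\,4^{d-1}}.
\]
\end{theorem}
\begin{proof}
Let $r$ be the least integer for which the hypothesis of Lemma \ref{terracini} holds. A generator that omits mode 1 has at most $hmN_{a-1}^k$ independent multiples in $V$. One that omits another mode has at most $N_aN_{a-1}^{k-1}$. Also,
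\[
N_{a-1}/N_a\;=\;a/(nm+a-1)\;\le\;s/n.
\]
Dividing by $\dim V$ and using Lemmas \ref{terracini} and \ref{leading}, we get
\[
2^{-k}-o(1)\;\le\;r\left[\Bigl(\frac sn\Bigr)^k+\frac k{hm}\Bigl(\frac sn\Bigr)^{k-1}\right]\;=\;(1+o(1))\,\frac{r\,k\,s^{k-1}}{h\,m\,n^{k-1}}.
\]
Since $s\le2m^{1/k}$, it follows that $r\ge(2-o(1))\,m^{1/k}hn^{k-1}/(k4^k)$.

By the minimality of $r$, the tensors $\A$ for which $\T\boxtimes\A$ has complex rank below $r$ lie in the zero set of a nonzero polynomial. This settles the complex case. Such a polynomial does not vanish on all real tensors, and real rank is at least complex rank, so the real case follows.
\end{proof}

\medskip
For a matrix, $j$ embeddings multiply the rank by $2^j$. Here is the counterpart for generic tensors of the present shape.

\medskip
\begin{theorem}\label{growth}
For each $d\ge3$ there are constants $0<c_d<C_d$ with the following property. Let $J\ge1$, let $h$ be sufficiently large in terms of $d$ and $J$, and let $n$ be sufficiently large in terms of $d$, $J$, and $h$. Then a generic $\A\in\F^{h\times n\times\cdots\times n}$ satisfies
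\[
c_d\;d^{\,j/(d-1)}\;\le\;\frac{\rk(\sym^j(\A))}{\rk(\A)}\;\le\;C_d\;d^{\,j/(d-1)},\qquad j=1:J.
\]
\end{theorem}
\begin{proof}
Take $h\ge n_0(\Pm^{\boxtimes j})$ for $j=0:J-1$. Then take $n\ge h$ so large that Theorem \ref{lower} applies for these $j$. By Theorems \ref{upper} and \ref{lower}, for generic $\A$ and $j=0:J-1$ the quotient
\[
\rk(\Pm^{\boxtimes j}\boxtimes\A)\Big/\bigl(d^{\,j/(d-1)}hn^{d-2}\bigr)
\]
lies between $1/((d-1)4^{d-1})$ and $d$. The case $j=0$ estimates $\rk(\A)$. By Lemma \ref{kron}, $\rk(\sym^{j+1}(\A))$ is within a factor $2^{d-1}$ of $\rk(\Pm^{\boxtimes j}\boxtimes\A)$. Dividing these estimates gives the theorem.
\end{proof}

\section{Explicit Tensors and Border Rank}

The tensors in Theorem \ref{main} come from a dimension count and a pigeonhole argument. We close with explicit examples. They are graph tensors in the sense of \cite{cvz}, and the decompositions use Pan's aggregation technique \cite{pan}. See \cite{sb} for a recent account of aggregation, including its use for symmetric contractions.

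Fix $s$ with $1\le s\le d/2$. Join each mode in $1:s$ to each mode in $s+1:d$ by an edge, so that there are $e=s(d-s)$ edges. Let $\alpha$ range over the assignments of a value in $1:n$ to each edge, and let $\alpha_v$ be the restriction of $\alpha$ to the edges at mode $v$. Define the zero-one tensor $\mathcal G_{s,n}$ by the form
\[
\sum_\alpha x_1(\alpha_1)\cdots x_d(\alpha_d).
\]
This sum has $n^e$ terms. The unfolding with modes $1:s$ as rows is a permutation matrix of order $n^e$. Hence $\brk(\mathcal G_{s,n})=\rk(\mathcal G_{s,n})=n^e$.

\medskip
\begin{theorem}\label{explicit}
Suppose $d\ge3$ and $\A=\mathcal G_{s,n}$. Then, with implied constants that depend only on $d$,
\[
\begin{array}{llcll}
\mbox{\rm(a)}&\brk(\sym(\A))&\le&(1+O(1/n))\,\brk(\A)&\quad\mbox{if }s=1,\\[3pt]
\mbox{\rm(b)}&\srk(\sym(\A))&\le&(2+O(1/n))\,\rk(\A)&\quad\mbox{if }d=2s,\\[3pt]
\mbox{\rm(c)}&\srk(\sym(\A))&\le&(3+O(1/n))\,\rk(\A)&\quad\mbox{if }d=2s+1.
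\end{array}
\]
In particular, the infimum of $\brk(\sym(\A))/\brk(\A)$ over all nonzero order-$d$ tensors is $1$.
\end{theorem}

\medskip
\begin{proof}
For a vector $\bp$ of $d$ nonnegative integers with sum $d$, put
\[
H_{\bp}\;=\;\sum_\alpha x_1(\alpha_1)^{p_1}\cdots x_d(\alpha_d)^{p_d}.
\]
The polynomial of $\sym(\A)$ is $d!\,H_{\mathbf 1}$. Call $\bp$ \emph{light} if $p_v+p_w\le1$ for some edge $\{v,w\}$. The value on that edge then enters at most one linear factor and can be summed out. So $H_{\bp}$ is a sum of $n^{e-1}$ terms, each a product of $d$ linear forms, and by \eqref{polar} it has symmetric rank $O(n^{e-1})$. The same bound holds for any linear combination of the light $H_{\bp}$.

If $\bp$ is not light, then the minima of $\bp$ over the two sides of the graph sum to at least 2. Hence either $\bp=\mathbf 1$, or all entries on one of the two sides are at least 2. We remove the terms of the second kind using the polynomials
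\[
Q(c_1,\ldots,c_d)\;=\;\sum_\alpha\Bigl(\sum_{v=1}^dc_v\,x_v(\alpha_v)\Bigr)^d\;=\;\sum_{\bp}\frac{d!}{p_1!\cdots p_d!}\;c_1^{p_1}\cdots c_d^{p_d}\;H_{\bp},
\]
each of which has symmetric rank at most $n^e$.

(a) Since $2(d-1)>d$, any $\bp\ne\mathbf 1$ that is not light has $p_1\ge2$. Subtract the light terms from $Q(t,1,\ldots,1)$ and divide by $t$. The result has symmetric rank at most $n^e+O(n^{e-1})$ and tends to $d!\,H_{\mathbf 1}$ as $t\to0$.

(b) Any $\bp\ne\mathbf 1$ that is not light equals 2 on one side and 0 on the other, so $p_1$ is even. Thus $Q(1,1,\ldots,1)-Q(-1,1,\ldots,1)$ equals $2\,d!\,H_{\mathbf 1}$ plus light terms.

(c) Since $2(s+1)>d$, any $\bp\ne\mathbf 1$ that is not light has $p_1+\cdots+p_s$ equal to $2s$ or $2s+1$. For $\bp=\mathbf 1$ this sum is $s$. Take $c_1=\cdots=c_s=t$ and set the other $c_v$ to 1. For $t=1,2,4$ the vectors $[\,t^s\ \ t^{2s}\ \ t^{2s+1}\,]$ form a nonsingular Vandermonde matrix. So some linear combination of the three resulting polynomials equals $H_{\mathbf 1}$ plus light terms.

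The last assertion follows from (a), because a block of a tensor has border rank no larger than that of the whole tensor.
\end{proof}

\section{Conclusions}

The symmetric embedding can multiply rank by as much as $2^{d-1}$. We have shown that it can also multiply rank by as little as $d^{1/(d-1)}+\eps$, so that in high order there are tensors whose $d!$ transposes can be assembled at almost no extra cost. For border rank this happens in every order $d\ge3$. The mechanism behind the rank bound is Theorem \ref{upper}: placing many scaled copies of a large generic tensor in a fixed block pattern costs, up to a constant, only the $(d-1)$-st root of the rank of one unfolding of the pattern. Corollary \ref{norepair} shows that choosing another pattern cannot restore the matrix formula.

We have not determined $\gamma_d$ for any fixed $d\ge3$. Theorem \ref{growth} shows that $d^{1/(d-1)}$ is the true average factor along repeated embeddings of generic unbalanced tensors, but it does not exclude other tensors with a smaller ratio. Is $\gamma_d=d^{1/(d-1)}$? Even the inequality $\gamma_d>1$ remains unproved. A natural first step is to decide whether Theorem \ref{lower} continues to hold when $h=n$.

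\end{document}
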